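\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}}
\newcommand{\tp}{\mathrm{T}}
\newcommand{\ang}[1]{\left\langle#1\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\title{On minimizing the maximum generalized eigenvalue:\\ pseudoconvexity and the smoothing rate from one inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nishioka, Toyoda, Tanaka and Kanno proved that the maximum generalized eigenvalue of an affine definite pencil is pseudoconvex, and that a smoothing projected gradient method minimizes it globally at the rate $O(k^{-1/2})$. We deduce both results from a one-line estimate of the Rayleigh quotient along a segment. The proofs use no eigenvectors, no matrix square roots, and no formula for a gradient or a subdifferential. The smoothing term in the resulting bound has the factor $\log n$ in place of a factor linear in the matrix size $n$. We also correct the normalization of two constants in the preprint version of the rate, and give a separate short proof of the formula for the Clarke subdifferential.
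\end{abstract}

\section{Introduction}

Let $A$ and $B$ be affine functions of $x\in\R^m$ whose values are symmetric $n\times n$ matrices. Where $B(x)$ is positive definite, the equation $\det(A(x)-\lambda B(x))=0$ has real roots $\lambda_1(x)\ge\dots\ge\lambda_n(x)$, called the generalized eigenvalues. The subject of this paper is the problem
\begin{equation}\label{p}
\underset{x\in S}{\mathrm{Minimize}}\ \ f(x):=\lambda_1(x),
\end{equation}
where $S$ is compact and convex. In general, $f$ is neither differentiable nor convex.

\subsection{Motivating example}

If $x$ lists the cross-sectional areas of the bars of a truss, $-A(x)$ is its stiffness matrix, and $B(x)$ is its mass matrix, then $-f(x)$ is the square of the lowest natural frequency. Solving \eqref{p} thus makes that frequency as high as possible \cite{AK}. A designer needs to know whether an inexpensive gradient method can stall at an inferior design, and how many steps it takes.

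\subsection{Related work}

The quasiconvexity of $f$ has long been known and used in algorithms \cite{BE,AK}. It does not exclude non-optimal stationary points. Nishioka, Toyoda, Tanaka and Kanno \cite{NTTK} excluded them by computing the Clarke subdifferential of $f$ (their Theorem~4) and deducing pseudoconvexity (Theorem~6). They then obtained the rate $O(k^{-1/2})$ for a smoothing method (Theorem~11).\footnote{All statements and numbers quoted from \cite{NTTK} refer to the arXiv preprint of December 2023. We have not compared it with the journal version.}

Their proofs pass through the matrix $B^{-1/2}AB^{-1/2}$. They show that it is differentiable by the inverse function theorem, and compute its derivative on eigenspaces. For pseudoconvexity, this computation is inserted into Overton's subdifferential formula \cite{Ov}. For the rate, it is inserted into Nesterov's gradient formula \cite{Ne}, and the resulting exponentially weighted sum over eigenvectors is estimated term by term.

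Nishioka \cite{Ni} later extended the pseudoconvexity theorem to elliptic operators, again starting from a subdifferential formula. Nishioka and Kanno \cite{NK} gave a short proof that KKT points are globally optimal for a wider class of semidefinite programs; that paper proves neither nonsmooth pseudoconvexity nor a rate. We know of no proof of the rate other than the one in \cite{NTTK}.

\subsection{Contribution}

We compare eigenvalues before differentiating anything. Lemma~\ref{l_cmp} says that, after a step toward a better point, every generalized eigenvalue is at most a weighted average of its old value and one common level below the old maximum. Applied to the largest eigenvalue, this gives pseudoconvexity (Theorem~\ref{t_pse}). Combined with the convexity of log-sum-exp on $\R^n$, it gives the inequality needed for the rate (Theorem~\ref{t_rate}). The Courant--Fischer theorem thereby replaces the differentiation of the square root, the formulas of Overton and Nesterov, and the estimate of the weighted sum.

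The hypotheses, the algorithm and the stepsizes are those of \cite{NTTK}. One change in the statement of the rate is unavoidable. Two of its printed constants are normalized incorrectly, and with them the bound is false already for $m=n=1$ (Appendix~\ref{app}). Theorem~\ref{t_rate} is stronger than the bound with the normalization corrected.

Several ingredients are borrowed. The weighted-average identity in the proof of Lemma~\ref{l_cmp} is the usual description of a linear-fractional function on a segment \cite[Section~2.3.3]{BV}. The idea of basing the rate on an inequality of the form of Lemma~\ref{l_q} is from \cite[Lemma~10]{NTTK}. The final summation is Zinkevich's \cite{Zi}. For completeness we also prove the subdifferential formula, by the classical envelope argument of Danskin and Clarke \cite{Da,Cl75}; nothing else in the paper depends on it.

\subsection{Paper organization and notation}

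Section~\ref{s_pre} fixes the setting. Section~\ref{s_prop} contains the comparison lemma and the properties of $f$, Section~\ref{s_sm} treats the smoothing method, and Section~\ref{s_con} concludes. Appendix~\ref{app} discusses the constants in \cite{NTTK}.

We write $\Sn^n$ for the real symmetric $n\times n$ matrices, with $\ang{X,Y}=\tr(XY)$. The relations $X\preceq Y$ and $X\prec Y$ mean that $Y-X$ is positive semidefinite and positive definite, respectively. Vectors carry the Euclidean inner product and norm, and $\mathbf 1=(1,\dots,1)^\tp$.

\section{Preliminaries}\label{s_pre}

\subsection{Definitions}

Let $h$ be a locally Lipschitz function on an open convex set $D\subseteq\R^m$.

\begin{definition}[Clarke subdifferential]\label{d_cl}
The set $\partial h(x)$ is the convex hull of all limits of gradients $\nabla h(z^j)$, where $z^j\to x$ and $h$ is differentiable at each $z^j$.
\end{definition}

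\begin{definition}[Pseudoconvex function]
The function $h$ is pseudoconvex on $D$ if $\ang{g,y-x}<0$ whenever $x,y\in D$, $h(y)<h(x)$ and $g\in\partial h(x)$.
\end{definition}

\subsection{Problem setting}

\begin{assumption}\label{asm}
The set $D\subseteq\R^m$ is open and convex, and $S\subset D$ is nonempty, compact and convex. The functions $A,B:D\to\Sn^n$ are affine, and $B(x)\succ0$ for all $x\in D$.
\end{assumption}

The setting of \cite{NTTK} is $D=\R^m_{>0}$. If $B\succ0$ is known only on $S$, one can take $D=\{x\mid B(x)\succ0\}$. Assumption~\ref{asm} is in force throughout, except that Theorem~\ref{t_cla} allows nonlinear $A$ and $B$.

\subsection{Basic properties}\label{s_basic}

The numbers $\lambda_i(x)$ are the eigenvalues of $B(x)^{-1}A(x)$, which is self-adjoint for the inner product $u^\tp B(x)v$. The Courant--Fischer theorem \cite[Theorem~4.2.6]{HJ} therefore reads
\begin{equation}\label{cf}
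\lambda_i(x)=\max_{\dim W=i}\ \min_{v\in W\setminus\{0\}}r_v(x),
\qquad r_v(x):=\frac{v^\tp A(x)v}{v^\tp B(x)v},
\end{equation}
where $W$ runs over subspaces of $\R^n$. In particular, $f=\max_{v\ne0}r_v$.

On a compact convex set $K\subset D$, all the $r_v$ are Lipschitz with the common constant $L_K:=\max_{x\in K,\,\|v\|=1}\|\nabla r_v(x)\|<\infty$. Maxima and minima preserve this constant, so every $\lambda_i$ is $L_K$-Lipschitz on $K$. This observation needs only that $A$ and $B$ are continuously differentiable.

\section{Properties of the maximum generalized eigenvalue}\label{s_prop}

\subsection{Comparison along a segment}

\begin{lemma}\label{l_cmp}
Let $x,y\in D$ satisfy $\delta:=f(x)-f(y)\ge0$, and let $a,b>0$ satisfy $aB(x)\preceq B(y)\preceq bB(x)$. For $t>0$, put $x_t:=(x+ty)/(1+t)$ and $s:=tb/(1+tb)$. Then
\begin{equation}\label{cmp}
\lambda_i(x_t)\le(1-s)\lambda_i(x)+s\Bigl(f(x)-\frac ab\,\delta\Bigr)\qquad(i=1,\dots,n).
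\end{equation}
\end{lemma}

\begin{proof}
Replacing $A$ by $A-cB$ lowers all Rayleigh quotients and eigenvalues by the constant $c$, so we may assume $f(x)=0$. For $v\ne0$ we then have $r_v(x)\le0$, $r_v(y)\le-\delta$, and $\rho:=v^\tp B(y)v/v^\tp B(x)v\in[a,b]$. Since $A$ and $B$ are affine,
\begin{equation}\label{ray}
r_v(x_t)=\frac{r_v(x)+t\rho\,r_v(y)}{1+t\rho}
\le\frac{r_v(x)-ta\delta}{1+t\rho}
\le\frac{r_v(x)-ta\delta}{1+tb}
=(1-s)r_v(x)-s\,\frac ab\,\delta.
\end{equation}
The second inequality holds because the numerator is nonpositive. Taking the max-min \eqref{cf} of both ends gives \eqref{cmp}.
\end{proof}

When we let $t\downarrow0$ below, we use that $(x_t-x)/t\to y-x$ and $s/t\to b$.

\subsection{The Clarke subdifferential}

The next result is \cite[Theorem~4]{NTTK}. A reader interested only in pseudoconvexity or in the rate can skip it.

\begin{theorem}\label{t_cla}
Let $A,B:D\to\Sn^n$ be continuously differentiable with $B\succ0$, and let $x\in D$. Let the columns of $V\in\R^{n\times p}$ be a basis of $\ker(A(x)-f(x)B(x))$ with $V^\tp B(x)V=I$. Then
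\[
\partial f(x)=\left\{\left[\ang{U,V^\tp\Bigl(\frac{\partial A(x)}{\partial x_e}-f(x)\frac{\partial B(x)}{\partial x_e}\Bigr)V}\right]_{e=1}^m\ \middle|\ U\in\Sn^p,\ U\succeq0,\ \tr U=1\right\}.
\]
\end{theorem}

\begin{proof}
Put $E(z):=\{v\mid v^\tp B(z)v=1,\ r_v(z)=f(z)\}$, so that $E(x)=\{Vu\mid\|u\|=1\}$. The admissible $U$ are the convex combinations of the matrices $uu^\tp$ with $\|u\|=1$. By the quotient rule, the right-hand side is therefore $\conv\{\nabla r_v(x)\mid v\in E(x)\}$.

If $v\in E(x)$, then $f-r_v$ has a minimum at $x$. The Clarke subdifferential of a locally Lipschitz function contains $0$ at a local minimum \cite[Proposition~2.3.2 and Theorem~2.5.1]{Cl}. As $\nabla r_v$ is continuous, Definition~\ref{d_cl} gives $\partial(f-r_v)(x)=\partial f(x)-\nabla r_v(x)$. Hence $\nabla r_v(x)\in\partial f(x)$.

Conversely, let $z^j\to x$ and $\nabla f(z^j)\to g$, and choose $v^j\in E(z^j)$. Since $f-r_{v^j}$ has a minimum at $z^j$, we have $\nabla f(z^j)=\nabla r_{v^j}(z^j)$. The $v^j$ are bounded because $B(z^j)\to B(x)\succ0$. A subsequence thus converges to some $v\in E(x)$, and $g=\nabla r_v(x)$. Taking convex hulls gives both inclusions.
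\end{proof}

\subsection{Pseudoconvexity}

\begin{theorem}\label{t_pse}
Under Assumption~\ref{asm}, $f$ is pseudoconvex on $D$.
\end{theorem}

\begin{proof}
Let $f(y)<f(x)$, and choose $a>0$ with $aB(x)\prec B(y)$. Both inequalities remain true with $x$ replaced by any nearby point $z$. If $f$ is differentiable at such a $z$, apply \eqref{cmp} at $z$ with $i=1$ and any admissible $b$. Subtracting $f(z)$, dividing by $t$ and letting $t\downarrow0$ gives
\[
\ang{\nabla f(z),y-z}\le-a\,(f(z)-f(y)).
\]
Now let $z\to x$ and take convex combinations of the limits. We obtain $\ang{g,y-x}\le-a\,(f(x)-f(y))<0$ for every $g\in\partial f(x)$.
\end{proof}

In particular, $x\in S$ solves \eqref{p} whenever it is Clarke stationary, that is, whenever some $g\in\partial f(x)$ satisfies $\ang{g,y-x}\ge0$ for all $y\in S$.

\section{Smoothing method}\label{s_sm}

\subsection{Smooth approximation}

For $\mu>0$, let $\varphi_\mu(u):=\mu\log\sum_{i=1}^n\exp(u_i/\mu)$ on $\R^n$. This function is convex by H\"older's inequality, and it is increasing in each coordinate. It also satisfies
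\begin{equation}\label{lse}
\varphi_\mu(u)\ge\max_iu_i,\qquad\varphi_\mu(u+c\mathbf 1)=\varphi_\mu(u)+c,\qquad\varphi_\mu(0)=\mu\log n.
\end{equation}
The approximation of $f$ used in \cite{NTTK}, following \cite{Ne} for $B=I$, is
\[
f_\mu(x):=\varphi_\mu(\lambda_1(x),\dots,\lambda_n(x))=\mu\log\tr\exp\bigl(B(x)^{-1}A(x)/\mu\bigr).
\]
The last expression shows that $f_\mu$ is smooth on $D$.

By monotonicity and \eqref{lse}, $|\varphi_\mu(u)-\varphi_\mu(w)|\le\max_i|u_i-w_i|$. Hence $f_\mu$, like each $\lambda_i$, is $L_K$-Lipschitz on a compact convex neighborhood $K\subset D$ of $S$. So there is $M>0$ such that
\begin{equation}\label{M}
\|\nabla f_\mu(x)\|\le M\qquad(x\in S,\ \mu>0).
\end{equation}
Any such $M$ may be used below.

\subsection{Convergence rate}

Let $\Pi_S$ be the Euclidean projection onto $S$. Given $x^0\in D$ and $\mu_0>0$, the method analyzed in \cite{NTTK} is
\begin{equation}\label{alg}
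x^{j+1}=\Pi_S\bigl(x^j-\alpha_j\nabla f_{\mu_j}(x^j)\bigr),\qquad
\alpha_j=\frac1{M\sqrt{j+1}},\qquad\mu_j=\frac{\mu_0}{\sqrt{j+1}}.
\end{equation}
The following lemma takes the place of the gradient inequality for convex functions.

\begin{lemma}\label{l_q}
For $x,y,\delta,a,b$ as in Lemma~\ref{l_cmp} and every $\mu>0$,
\[
\ang{\nabla f_\mu(x),y-x}\le b\mu\log n-a\delta.
\]
\end{lemma}

\begin{proof}
Apply the increasing convex function $\varphi_\mu$ to \eqref{cmp}. By \eqref{lse}, which includes $f\le f_\mu$,
\[
f_\mu(x_t)\le(1-s)f_\mu(x)+s\Bigl(f(x)-\frac ab\,\delta+\mu\log n\Bigr)
\le f_\mu(x)+s\Bigl(\mu\log n-\frac ab\,\delta\Bigr).
\]
Subtract $f_\mu(x)$, divide by $t$, and let $t\downarrow0$.
\end{proof}

Fix a solution $x^*$ of \eqref{p}, and put $f^*:=f(x^*)$ and $\Theta:=\max_{x,y\in S}\|x-y\|^2$. Since $S$ is compact and $B\succ0$ on $S$, there are $a,b>0$ with
\begin{equation}\label{ab}
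aB(x)\preceq B(x^*)\preceq bB(x)\qquad(x\in S).
\end{equation}

\begin{theorem}\label{t_rate}
Under Assumption~\ref{asm}, let $M,a,b$ satisfy \eqref{M} and \eqref{ab}. For every $k\ge2$, the iterates \eqref{alg} satisfy
\begin{equation}\label{rate}
\min_{j\le k}\bigl(f(x^j)-f^*\bigr)\le\frac1k\sum_{j=1}^k\bigl(f(x^j)-f^*\bigr)
\le\frac{M(\Theta+1)+2b\mu_0\log n}{a\sqrt{k+2}}.
\end{equation}
In particular, with $c_1:=a$ and $c_2:=b(n-1)/\mathrm e$,
\begin{equation}\label{old}
\min_{j\le k}\bigl(f(x^j)-f^*\bigr)\le\frac{2\bigl(M\Theta+(2c_2\mu_0+M)\log3\bigr)}{c_1\sqrt{k+2}}.
\end{equation}
\end{theorem}

\begin{proof}
For $j\ge1$ we have $x^j\in S$, so $d_j:=\|x^j-x^*\|^2\le\Theta$. The projection does not increase the distance to $x^*$, and hence
\[
d_{j+1}\le d_j+2\alpha_j\ang{\nabla f_{\mu_j}(x^j),x^*-x^j}+\alpha_j^2M^2.
\]
Insert Lemma~\ref{l_q} with $(x,y)=(x^j,x^*)$ and divide by $2\alpha_j$:
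\begin{equation}\label{step}
a\bigl(f(x^j)-f^*\bigr)\le\frac M2\sqrt{j+1}\,(d_j-d_{j+1})+\frac{M/2+b\mu_0\log n}{\sqrt{j+1}}.
\end{equation}
Summation by parts and comparison with an integral give, for $k\ge2$,
\begin{gather*}
\sum_{j=1}^k\sqrt{j+1}\,(d_j-d_{j+1})\le\sqrt2\,d_1+\sum_{j=2}^k\bigl(\sqrt{j+1}-\sqrt j\,\bigr)d_j\le\Theta\sqrt{k+1}\le\frac{2k\Theta}{\sqrt{k+2}},\\
\sum_{j=1}^k\frac1{\sqrt{j+1}}\le2\bigl(\sqrt{k+1}-1\bigr)=\frac{2k}{\sqrt{k+1}+1}\le\frac{2k}{\sqrt{k+2}}.
\end{gather*}
Summing \eqref{step} and dividing by $ak$ proves \eqref{rate}. Finally, $\log n\le2(n-1)/\mathrm e$: this is trivial for $n=1$ and follows from $\log n\le n/\mathrm e$ for $n\ge2$. Together with $\log3>1$, it shows that \eqref{rate} implies \eqref{old}.
\end{proof}

\begin{remark}[Inexact smoothing]
The inexact variant in \cite{NTTK} fixes generalized eigenvectors $v_1,\dots,v_l$ for the $l$ largest eigenvalues at $x$. Its search direction is the gradient at $x$ of $z\mapsto\mu\log\sum_{i=1}^l\exp(r_{v_i}(z)/\mu)$. This is a convex combination of the $\nabla r_{v_i}(x)$, so it is bounded on $S$ uniformly in $\mu$. The proof of Lemma~\ref{l_q} applies to this function if we use \eqref{ray} for each $v_i$ instead of \eqref{cmp}. Theorem~\ref{t_rate} therefore holds for the variant, with $l$ in place of $n$ and with $M$ a bound for these directions.
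\end{remark}

\section{Conclusion}\label{s_con}

Pseudoconvexity of the maximum generalized eigenvalue and the global rate of the smoothing method both follow from the scalar estimate \eqref{ray}. Its coefficients do not depend on the vector $v$, so it passes to the whole spectrum and from there to the smooth approximation. An explicit gradient formula is still useful for running the method, but it is not needed for the analysis.

\appendix
\section{The constants in the original statement}\label{app}

Theorem~11 of \cite{NTTK} asserts \eqref{old} with
\[
c_1=\lambda_{\min}(B(x^*)),\qquad c_2=\lambda_{\max}(B(x^*))\,(n-1)/\mathrm e,
\]
where $\lambda_{\min}$ and $\lambda_{\max}$ denote ordinary eigenvalues. There, $M$ is the maximum of $\|\nabla f_\mu\|$ over $S$ and is treated as independent of $\mu$; we read it as the uniform bound \eqref{M}.

For $B\equiv I$, these are our constants with $a=b=1$. They cannot be correct in general. Multiplying $A$ and $B$ by a common positive factor changes neither $f$ nor the iterates, but it multiplies both printed constants by that factor.

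\begin{example}
Let $m=n=1$, $S=[1,4]$, $A(x)=11x$ and $B(x)=11$. Then $f_\mu(x)=f(x)=x$ for all $\mu$, so $M=1$, $\Theta=9$ and $f^*=1$. The printed constants are $c_1=11$ and $c_2=0$. Starting from $x^0=4$, the method gives $x^1=3$ and $x^2=3-1/\sqrt2$. For $k=2$, the left-hand side of \eqref{old} is $2-1/\sqrt2>1$, while the right-hand side would be $(9+\log3)/11<1$.
\end{example}

The discrepancy comes from one step in the proof of \cite[Lemma~10]{NTTK}. There, $v_i^\tp B(y)v_i$ is bounded by the extreme eigenvalues of $B(y)$, as if $\|v_i\|=1$, although the eigenvectors are normalized by $v_i^\tp B(x)v_i=1$. With this normalization and $y=x^*$, the valid bounds are the numbers $a$ and $b$ in \eqref{ab}. Making this replacement in the argument of \cite{NTTK} gives exactly \eqref{old} as stated in Theorem~\ref{t_rate}.

\end{document}
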